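# The Approximation Threshold of the L1-L2 Variant of Tubal Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_1-\alpha l_2$ variant of the Tubal Nuclear Norm (TNN) is a non-convex regularizer for $d_1\times d_2\times d_3$ tensors whose recovery guarantee concerns a global minimizer. We determine how closely the minimum can be approached, for every fixed $0<\alpha<1$ and worst-case linear measurements. The convex TNN solution is within a factor $1/(1-\alpha)$. Every smaller constant factor is NP-hard, even when a tensor of total multi-rank one fits the data exactly. For tensor completion with arbitrary sampling patterns, every smaller constant factor is Unique-Games-hard. On the other hand, a factor $1+\varepsilon$ is reached by solving $\exp(O((\min\{d_1,d_2\}+\log d_3)/\varepsilon^2))$ randomly weighted TNN programs. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a constant, and every constant factor below $1/(1-\alpha)$ needs time exponential in $\min\{d_1,d_2\}$.

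## 1 Introduction

Models based on the tensor Singular Value Decomposition (t-SVD) [Kilmer *et al.*, 2013] recover a tensor from few measurements by promoting low rank in its Fourier slices. The usual convex choice is TNN. To reduce its bias, [Wang *et al.*, 2020] subtracted $\alpha$ times a Frobenius norm, following the $l_1-\alpha l_2$ metric for vectors [Lou and Yan, 2018]. They bounded the error of a global minimizer under a restricted isometry condition and proposed an ADMM solver.

Replacing TNN by this metric also changes the computational problem. Can any efficient algorithm guarantee a smaller value of the new objective than the TNN solution already does? If not, which of the three tensor dimensions is responsible?

The closest earlier result is that of [Ouyang and Yates, 2024], who proved that *exact* $l_1-\alpha l_2$ minimization of vectors is NP-hard for $\alpha\in[1/\sqrt2,\sqrt2)$. It gives no constant approximation gap. For matrices, hardness is known for rank-one least-squares fitting with missing data [Gillis and Glineur, 2011], and for approximating the rank of a positive semidefinite or bounded completion [Hardt *et al.*, 2014; Chawin and Haviv, 2025]. Rank bounds do not settle our question, since many tiny singular values raise the rank while barely changing the metric. We know of no published approximation threshold for this metric.

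We answer both questions for fixed $\alpha\in(0,1)$. Write $m=\min\{d_1,d_2\}$.

- TNN attains the factor $1/(1-\alpha)$ (§3). Every smaller constant factor is NP-hard, and needs time $2^{\Omega(m)}$ under the Gap Exponential Time Hypothesis (Gap-ETH) (§4.1).
- The same threshold is Unique-Games-hard for tensor completion, and an explicit smaller factor is NP-hard (§4.2).
- A randomized algorithm attains $1+\varepsilon$ with $\exp(O((m+\log d_3)/\varepsilon^2))$ convex programs. Under Gap-ETH, both terms of the exponent are necessary (§5).

Thus, under Gap-ETH and for fixed $d_3$, the cost jumps from polynomial at the factor $1/(1-\alpha)$ to $2^{\Theta(m)}$, up to polynomial factors, at *every* constant factor strictly between $1$ and $1/(1-\alpha)$. All lower bounds are for worst-case designs.

## 2 Notations and Preliminaries

The main notations are collected in Table 1.

Table 1: Notations

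| Notation | Description |
|---|---|
| $\mathcal T^{(t)}$, $\widetilde{\mathcal T}^{(t)}$ | $t$-th frontal slice before and after the DFT along mode 3 |
| $\overline{\mathbf T}$ | block-diagonal matrix with blocks $\widetilde{\mathcal T}^{(1)},\dots,\widetilde{\mathcal T}^{(d_3)}$ |
| $\mathcal T*\mathcal S$ | t-product, whose block-diagonal matrix is $\overline{\mathbf T}\,\overline{\mathbf S}$ |
| $\Vert\mathbf M\Vert$, $\Vert\mathbf M\Vert_{\rm F}$, $\Vert\mathbf M\Vert_*$ | spectral, Frobenius and nuclear norms |
| $t_k(\mathbf M)$ | $\sum_{j>k}\sigma_j(\mathbf M)$, singular values in non-ascending order |
| $f_\alpha(\mathbf M)$ | $\Vert\mathbf M\Vert_*-\alpha\Vert\mathbf M\Vert_{\rm F}$ |

For a vector, $t_k$ and $f_\alpha$ refer to the corresponding diagonal matrix.

**Definition 1** ([Wang *et al.*, 2020]). *TNN and the $\circledast-\alpha$F metric of a real tensor are*
$$\|\mathcal T\|_\circledast:=\|\overline{\mathbf T}\|_*/d_3,\qquad F_\alpha(\mathcal T):=f_\alpha(\overline{\mathbf T})/d_3 .$$
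*The total multi-rank of $\mathcal T$ is $\operatorname{rank}\overline{\mathbf T}$.*

Our reductions start from two gap problems.

**Definition 2.** *A 3-CNF formula with $n$ clauses is $\gamma$-far if every assignment violates at least $\gamma n$ clauses.*

By the PCP theorem [Arora *et al.*, 1998], for some $\gamma>0$ it is NP-hard to distinguish satisfiable from $\gamma$-far formulas. Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017] asserts that, for some $\gamma,\kappa>0$, no algorithm does so in time $O(2^{\kappa n})$. We always use its randomized version. By repeating clauses and halving $\gamma$ and $\kappa$, we may take $n$ to be a square, or a multiple of a fixed integer.

**Definition 3.** *$\mathrm{Col}(q,\eta)$ asks to distinguish $n$-vertex graphs in which $q$ disjoint independent sets cover at least $(1-\eta)n$ vertices from graphs with no independent set of $\eta n$ or more vertices.*

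For every $\eta>0$, this problem is NP-hard for $q=4$, as a consequence of the 2-to-2 games theorem [Khot *et al.*, 2023]. It is Unique-Games-hard for $q=2$ [Bansal and Khot, 2009]. NP-hardness for $q=3$ is given in the preprint [OpenAI, 2026].

## 3 The Model and Its Convex Approximation

### 3.1 Properties of the Metric

**Lemma 1.** *Let $0\le\alpha\le1$.*

*(a) We have $(1-\alpha)\|\mathbf M\|_*\le f_\alpha(\mathbf M)\le\|\mathbf M\|_*$ and $f_1(\mathbf M)\ge t_1(\mathbf M)/2$. Also, $f_\alpha$ is $2$-Lipschitz in the nuclear norm.*

*(b) If the submatrices $\mathbf M_u$ of $\mathbf M$ have pairwise disjoint row sets and pairwise disjoint column sets, then*
$$t_k(\mathbf M)\ge\sum_ut_k(\mathbf M_u),\qquad f_\alpha(\mathbf M)\ge\sum_uf_\alpha(\mathbf M_u).$$

*Proof.* Part (a) follows from $\|\mathbf M\|_{\rm F}\le\|\mathbf M\|_*$ and $\|\mathbf M\|_{\rm F}^2\le\sigma_1(\sigma_1+t_1)\le(\sigma_1+t_1/2)^2$.

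For (b), let $\mathbf Z$ be a rank-$k$ truncated SVD of $\mathbf M$. Its corresponding submatrices $\mathbf Z_u$ have rank at most $k$. The pinching inequality gives
$$t_k(\mathbf M)=\|\mathbf M-\mathbf Z\|_*\ge\sum_u\|\mathbf M_u-\mathbf Z_u\|_*\ge\sum_ut_k(\mathbf M_u).$$
For $\mathbf M\ne\mathbf 0$, set $\rho_0=1$ and $\rho_j=\alpha\sigma_j(\mathbf M)/\|\mathbf M\|_{\rm F}$ for $j\geq1$. This sequence is non-increasing. By Cauchy–Schwarz, every matrix $\mathbf B$ satisfies
$$\sum_{k\ge0}(\rho_k-\rho_{k+1})t_k(\mathbf B)=\sum_{j\ge1}(1-\rho_j)\sigma_j(\mathbf B)\ge f_\alpha(\mathbf B),$$
with equality for $\mathbf B=\mathbf M$. Summing the inequalities for $t_k$ with these weights proves the claim. ∎

The next lemma transfers matrix instances to tensors of any tube length.

**Lemma 2.** *Let $\mathbb A$ be an affine set of real matrices and $0\le\alpha\le1$. The infimum of $F_\alpha$ over tensors whose frontal slices all lie in $\mathbb A$ equals $\inf_{\mathbb A}f_\alpha$.*

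*Proof.* The mean $\widetilde{\mathcal T}^{(1)}/d_3$ of the slices lies in $\mathbb A$, and $F_\alpha(\mathcal T)\ge f_\alpha(\widetilde{\mathcal T}^{(1)}/d_3)$ by Lemma 1(b). If all slices are equal, the other Fourier slices vanish and equality holds. ∎

### 3.2 The Estimator

Given a linear operator $\mathfrak X$, data $\mathbf y$ and a noise level $\tau\ge0$, the estimator of [Wang *et al.*, 2020] solves
$$\mathrm{OPT}:=\inf_{\mathcal L}F_\alpha(\mathcal L)\quad\text{s.t. }\|\mathbf y-\mathfrak X(\mathcal L)\|_2\le\tau.\tag{1}$$
Inputs are rational, and the design tensors are listed entrywise. On a feasible instance, a *$c$-approximation* returns a feasible $\mathcal L$ with $F_\alpha(\mathcal L)\le c\,\mathrm{OPT}$. For $\alpha<1$, Lemma 1(a) shows that a minimizer $\hat{\mathcal L}$ exists.

**Proposition 1.** *For $0<\alpha<1$, a feasible tensor $\mathcal L_0$ of least TNN is a $1/(1-\alpha)$-approximation.*

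*Proof.* $F_\alpha(\mathcal L_0)\le\|\mathcal L_0\|_\circledast\le\|\hat{\mathcal L}\|_\circledast\le\mathrm{OPT}/(1-\alpha)$. ∎

Since $F_\alpha\le(1-\alpha/\sqrt{md_3})\|\cdot\|_\circledast$, it suffices to minimize TNN within a factor $1+\alpha/\sqrt{md_3}$. This takes polynomial time.

## 4 Hardness Analysis

Throughout the reductions $\tau=0$. An infeasible system can be detected by Gaussian elimination and will arise only from an unsatisfiable formula.

### 4.1 General Designs

**Theorem 1** (TNN attains the threshold). *Fix $0<\alpha<1$, $d_3\ge1$ and $1\le c<1/(1-\alpha)$. It is NP-hard to $c$-approximate Problem (1). Under Gap-ETH, there is $\kappa'>0$ such that no randomized algorithm does so in time $2^{\kappa'm}\operatorname{poly}(\text{input size})$. Both statements hold even if success is required only when some feasible tensor has total multi-rank one.*

The proof uses a reduction of linear size. It separates a rank-one solution from solutions whose Frobenius norm is a negligible part of their nuclear norm.

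**Lemma 3.** *Fix $\gamma\in(0,1)$, a rational $\theta\in(0,1)$, and $B\ge1$. There are an integer $\ell$ and a polynomial-time map from formulas with a square number $n$ of clauses to rational affine sets $\mathbb A\subseteq\mathbb R^{(3^\ell+3)n\times3^\ell n}$ such that:*

*(i) if the formula is satisfiable, $\mathbb A$ contains a rank-one matrix of nuclear norm $n\sqrt{1+3\theta^2}$;*

*(ii) if it is $\gamma$-far, every $\mathbf X\in\mathbb A$ with $\|\mathbf X\|_*\le Bn$ has $f_1(\mathbf X)\ge(1-\theta)(1-\sqrt\theta)n$.*

*Proof.* **Groups of clauses.** Put $s=\lceil32B^2/(\gamma\theta^6)\rceil$ and choose $\lambda>0$ with $\lambda^2<\gamma\theta2^{-s}/16$. Take an $\ell$-regular multigraph on the clauses whose normalized nontrivial eigenvalues have modulus at most $\lambda$. A fixed power of the Margulis–Gabber–Galil graph will do [Hoory *et al.*, 2006, Theorem 8.2].

*Group* $u$ is the list of the $\ell$ neighbours of vertex $u$. Each clause occupies exactly $\ell$ positions in these lists.

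Suppose an assignment violates a fraction $\mu\ge\gamma$ of all clauses and a fraction $\phi_u$ of the positions in group $u$. The eigenvalue bound gives $\sum_u(\phi_u-\mu)^2\le\lambda^2\mu n$. Hence
$$\#\{u:\phi_u<\gamma/2\}\le4\lambda^2n/\gamma.\tag{2}$$

**Constraints.** A *label* $a\in\{1,2,3\}^\ell$ for group $u$ picks one literal occurrence at each position. Let
$$\mathbf X=\begin{bmatrix}\mathbf P\\ \theta\mathbf W\end{bmatrix}.$$
The columns of $\mathbf X$ and the rows of $\mathbf P$ are indexed by pairs $(u,a)$. The rows of $\mathbf W$ are indexed by the $3n$ literal occurrences $o$. The set $\mathbb A$ is defined by three conditions.

- (C1) The diagonal block of $\mathbf P$ for group $u$ is a diagonal matrix $\operatorname{diag}(\mathbf p_u)$, with $\sum_ap_u(a)=1$.
- (C2) Rows of $\mathbf W$ for equal literals are equal, and rows for opposite literals are opposite.
- (C3) $W_{o,(u,a)}=p_u(a)$ whenever $a$ picks $o$ in group $u$.

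No sign condition is imposed on $\mathbf p_u$.

**Proof of (i).** Take a satisfying assignment. In each group choose a label that picks only true literals, and let $\mathbf z$ be the indicator vector of these $n$ pairs. Let $\mathbf b\in\{\pm1\}^{3n}$ list the truth values of the occurrences. Then $\mathbf P=\mathbf z\mathbf z^\top$ and $\mathbf W=\mathbf b\mathbf z^\top$ satisfy (C1)–(C3). The only nonzero singular value of $\mathbf X$ is $n\sqrt{1+3\theta^2}$.

**Proof of (ii).** Call $u$ *heavy* if $|p_u(a_u)|\ge\theta$ for some label $a_u$. If $u$ is not heavy, then $\|\mathbf p_u\|_1\ge1$ and $\|\mathbf p_u\|_2^2\le\theta\|\mathbf p_u\|_1\le\theta\|\mathbf p_u\|_1^2$. So $f_1(\mathbf p_u)\ge1-\sqrt\theta$. By Lemma 1(b), it suffices to show that fewer than $\theta n$ groups are heavy. Suppose otherwise.

Take a compact SVD $\mathbf W=\mathbf U\boldsymbol\Sigma\mathbf V^\top$. Let $\boldsymbol\xi_o$ be the rows of $\mathbf W\mathbf V\boldsymbol\Sigma^{-1/2}$, and $\boldsymbol\zeta_{(u,a)}$ the rows of $\mathbf V\boldsymbol\Sigma^{1/2}$. Then $W_{o,(u,a)}=\langle\boldsymbol\xi_o,\boldsymbol\zeta_{(u,a)}\rangle$, the $\boldsymbol\xi_o$ obey the sign relations (C2), and
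$$\sum_o\|\boldsymbol\xi_o\|_2^2=\sum_{u,a}\|\boldsymbol\zeta_{(u,a)}\|_2^2=\|\mathbf W\|_*\le Bn/\theta .$$

For heavy $u$, put $\mathbf v_u=\boldsymbol\zeta_{(u,a_u)}/p_u(a_u)$. By (C3), $\langle\boldsymbol\xi_o,\mathbf v_u\rangle=1$ for every $o$ picked by $a_u$. Also $\sum_u\|\mathbf v_u\|_2^2\le Bn/\theta^3$. Therefore a set $H$ of at least $\theta n/2$ heavy groups satisfies $\|\mathbf v_u\|_2^2\le2B/\theta^4$.

We now compress these vectors to boundedly many directions, in the spirit of the margin-preserving projections of [Arriaga and Vempala, 2006]. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_s$ and set
$$\hat{\mathbf v}_u=\sqrt{\frac\pi2}\,\frac{\|\mathbf v_u\|_2}{s}\sum_{i=1}^s\operatorname{sign}(\langle\mathbf g_i,\mathbf v_u\rangle)\,\mathbf g_i .$$
For a picked occurrence $o$, the variable $\langle\boldsymbol\xi_o,\hat{\mathbf v}_u\rangle$ has mean $1$ and variance at most $\pi\|\mathbf v_u\|_2^2\|\boldsymbol\xi_o\|_2^2/(2s)$. Say that its position *fails* if this variable is at most $0$. For $u\in H$, Chebyshev's inequality bounds the failure probability by $4B\|\boldsymbol\xi_o\|_2^2/(\theta^4s)$.

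Each occurrence is picked at most $\ell$ times in total. So the expected number of failures in $H$ is at most
$$4B^2\ell n/(\theta^5s)\le\gamma\theta\ell n/8 .$$
Fix a draw meeting this bound. At most $\theta n/4$ groups of $H$ have $\gamma\ell/2$ or more failures, so at least $\theta n/4$ have fewer.

Each of the $2^s$ vectors $\mathbf v=\sum_i\pm\mathbf g_i$ defines an assignment that makes $o$ true whenever $\langle\boldsymbol\xi_o,\mathbf v\rangle>0$. This is consistent by (C2), and undetermined variables are set arbitrarily. Every $\hat{\mathbf v}_u$ is a positive multiple of one such $\mathbf v$. If $u$ has fewer than $\gamma\ell/2$ failures, the corresponding assignment has $\phi_u<\gamma/2$. Eq. (2) now gives
$$\theta n/4\le2^s\cdot4\lambda^2n/\gamma,$$
which contradicts the choice of $\lambda$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $B=1/(1-\alpha)$ and impose its constraints on every frontal slice, as in Lemma 2.

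A satisfiable formula gives a feasible tensor of total multi-rank one, and
$$\mathrm{OPT}\le(1-\alpha)n\sqrt{1+3\theta^2}.$$
For a $\gamma$-far formula, matrices with $\|\mathbf X\|_*>Bn$ have $f_\alpha(\mathbf X)>n$. The remaining ones are covered by (ii), because $f_\alpha\ge f_1$. Hence
$$\mathrm{OPT}\ge(1-\theta)(1-\sqrt\theta)n.$$

For small $\theta$, the ratio of these bounds exceeds $c$. We can therefore distinguish the two cases by running a $c$-approximation with a time limit and checking the feasibility and value of its output. Since $m=3^\ell n$ with $\ell$ constant, both claims follow. ∎

**Remark 1.** *Theorem 1 does not conflict with recovery guarantees for well-behaved designs. If $\tau=0$ and $\|\overline{\mathbf H}\|_{\rm F}\le\nu\|\overline{\mathbf H}\|_*$ for all $\mathcal H\in\ker\mathfrak X$, then*
$$F_\alpha(\mathcal L_0)\le\mathrm{OPT}+\alpha\nu\|\mathcal L_0-\hat{\mathcal L}\|_\circledast\le\Big(1+\frac{2\alpha\nu}{1-\alpha}\Big)\mathrm{OPT}.$$

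### 4.2 Tensor Completion

In tensor completion, each measurement reveals one entry, so constraints such as (C3) are unavailable. We instead encode a graph as a partial matrix and cluster the rows of a low-rank factor. Both devices appear in [Hardt *et al.*, 2014; Chawin and Haviv, 2025]. The additional step is to turn the clusters into a nuclear norm inequality.

**Theorem 2** (Completion). *Fix $0<\alpha<1$, $d_3\ge1$, $q\ge2$, and*
$$1\le c<c_q(\alpha):=\frac{1-\alpha\frac{q-2}{2(q-1)}}{1-\alpha/\sqrt{q-1}} .$$
*For some $\eta>0$, $\mathrm{Col}(q,\eta)$ reduces in polynomial time to $c$-approximating Problem (1) for noiseless completion with observed values in $\{1,-1/(q-1)\}$. For $q=2$ and $\alpha=1$, this holds for every constant $c$.*

*In particular, with observed values $\pm1$, every constant factor below $c_2(\alpha)=1/(1-\alpha)$ is Unique-Games-hard.*

*Proof.* Let $b=1/(q-1)$. Given a graph on $n$ vertices, observe $X_{ii}=1$ for all $i$, and $X_{ij}=X_{ji}=-b$ for every edge. Use the same observations in every frontal slice. By Lemma 2, we may work with matrices.

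**Almost colourable graphs.** Colour the $q$ independent sets differently, and colour the at most $\eta n$ uncovered vertices arbitrarily. Represent the colours by unit vectors in $\mathbb R^{q-1}$ with pairwise inner products $-b$. The resulting $n\times n$ Gram matrix $\mathbf Z$ has trace $n$ and rank at most $q-1$. Thus $f_\alpha(\mathbf Z)\le(1-\alpha/\sqrt{q-1})n$.

Let $\boldsymbol\Pi$ be the coordinate projection onto the uncovered vertices. Put $\mathbf Y=-b\mathbf 1\mathbf 1^\top-\mathbf Z$ and
$$\mathbf X=\mathbf Z+\boldsymbol\Pi\mathbf Y+(\mathbf I-\boldsymbol\Pi)\mathbf Y\boldsymbol\Pi+(1+b)\boldsymbol\Pi .$$
This changes every off-diagonal entry involving an uncovered vertex to $-b$, so $\mathbf X$ is feasible.

The two terms containing $\mathbf Y$ each have rank at most $q$ and Frobenius norm at most $2\sqrt\eta\,n$. The last term has nuclear norm at most $2\eta n$. Hence $\|\mathbf X-\mathbf Z\|_*\le6\sqrt{q\eta}\,n$, and
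$$\mathrm{OPT}\le\big(1-\alpha/\sqrt{q-1}+12\sqrt{q\eta}\big)n.\tag{3}$$

**Graphs without large independent sets.** Fix $0<\theta\le(1-\alpha)/3$ and $k=\lceil\theta^{-2}\rceil$. We may assume $n\ge k$. Write a feasible matrix as $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^\top+\mathbf E$, where the first term is its rank-$k$ truncated SVD. Then $\|\mathbf E\|_{\rm F}\le\|\mathbf X\|_*/\sqrt k\le\theta\|\mathbf X\|_*$.

Let $\mathbf w_i\in\mathbb R^{2k}$ be the rows of $[\mathbf U\ \mathbf V]$. All but $\theta n$ of them lie in the ball of radius $\sqrt{2k/(\theta n)}$. Split this ball into $K$ cells of diameter at most $\theta/\sqrt n$, where $K$ depends only on $\theta$.

Among the vertices of each cell, take a maximal matching of the graph. The unmatched vertices of a cell are independent. If $\eta\le\theta/K$, the union $M$ of these matchings therefore has at least $(1/2-\theta)n$ edges.

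Let $\mathbf Q$ be the orthogonal projection onto the span of $\{\mathbf e_i-\mathbf e_j:ij\in M\}$, and let $\mathbf Q^\perp=\mathbf I-\mathbf Q$. Then $\langle\mathbf Q,\mathbf X\rangle=(1+b)|M|$, and
$$\|\mathbf Q\mathbf U\|_{\rm F}^2+\|\mathbf Q\mathbf V\|_{\rm F}^2=\tfrac12\sum_{ij\in M}\|\mathbf w_i-\mathbf w_j\|_2^2\le\theta^2/4 .$$
Thus $\|\mathbf Q\mathbf X\|_{\rm F}$ and $\|\mathbf X\mathbf Q\|_{\rm F}$ are each at most $\frac32\theta\|\mathbf X\|_*$. Pinching gives
$$\|\mathbf X\|_*\ge\|\mathbf Q\mathbf X\mathbf Q\|_*+\|\mathbf Q^\perp\mathbf X\mathbf Q^\perp\|_*\ge(1+b)|M|+\|\mathbf X\|_{\rm F}-3\theta\|\mathbf X\|_* .$$
Using $f_\alpha=(1-\alpha)\|\cdot\|_*+\alpha f_1$ and $\|\mathbf X\|_*\ge\operatorname{tr}\mathbf X=n$, we obtain
$$f_\alpha(\mathbf X)\ge(1-\alpha-3\theta)\|\mathbf X\|_*+\alpha(1+b)|M|\ge\Big(1-\alpha\frac{1-b}2-5\theta\Big)n.\tag{4}$$
Choosing first $\theta$ and then $\eta$ small makes the ratio of (4) to (3) exceed $c$.

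**The case $q=2$, $\alpha=1$.** Bound (3) still holds. In the second case, let $\mathbf x\mathbf z^\top$ be the rank-one truncated SVD of a feasible $\mathbf X$, and let $\mathbf E=\mathbf X-\mathbf x\mathbf z^\top$.

If $x_iz_i\le0$, then $E_{ii}\ge1$. Split the other vertices into two classes by the sign of $x_i$, and take a maximal matching in each class. Fewer than $2\eta n$ of these vertices remain unmatched. On a matched edge, $E_{ij},E_{ji}\le-1$, so the corresponding $2\times2$ block of $\mathbf E$ has nuclear norm at least $2$.

Pinching gives $t_1(\mathbf X)=\|\mathbf E\|_*\ge(1-2\eta)n$. Hence $f_1(\mathbf X)\ge(1/2-\eta)n$, and the ratio to (3) is unbounded as $\eta\to0$. ∎

**Remark 2.** *Taking $q=4$ shows that factors below $(3-\alpha)/(3-\sqrt3\alpha)$ are NP-hard for completion. For the value $\alpha=0.9$ used on images in [Wang et al., 2020], the thresholds are $c_4\approx1.46$, $c_3\approx2.13$ and $c_2=10$, under the respective results quoted after Definition 3.*

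## 5 Optimization Algorithm

By transposing if necessary, assume $d_2=m$.

### 5.1 A Variational Form of the Metric

The metric is a minimum of convex functions, indexed by a weight that involves only the shorter side.

**Lemma 4.** *For $\mathcal S\in\mathbb R^{m\times m\times d_3}$, let $\Psi_{\mathcal S}(\mathcal L):=\|\mathcal L-\alpha\mathcal L*\mathcal S\|_\circledast$. If $0\le\alpha\le1$, then*
$$F_\alpha(\mathcal L)=\min\{\Psi_{\mathcal S}(\mathcal L):\|\overline{\mathbf S}\|_{\rm F}\le1\}.$$

*Proof.* The triangle inequality and $\|\overline{\mathbf L}\,\overline{\mathbf S}\|_*\le\|\overline{\mathbf L}\|_{\rm F}\|\overline{\mathbf S}\|_{\rm F}$ give $\Psi_{\mathcal S}\ge F_\alpha$.

For $\mathcal L\ne0$, take $\overline{\mathbf S}=(\overline{\mathbf L}^{\mathsf H}\overline{\mathbf L})^{1/2}/\|\overline{\mathbf L}\|_{\rm F}$. Its blocks are conjugate symmetric, so it comes from a real tensor. The singular values of $\overline{\mathbf L}(\mathbf I-\alpha\overline{\mathbf S})$ are $\sigma_j(1-\alpha\sigma_j/\|\overline{\mathbf L}\|_{\rm F})$, where $\sigma_j=\sigma_j(\overline{\mathbf L})$. They sum to $f_\alpha(\overline{\mathbf L})$. ∎

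### 5.2 A Randomly Weighted TNN Algorithm

It is enough to guess the optimal weight in the *spectral* norm, which is far cheaper than guessing it in the Frobenius norm. Covering nets were used to estimate operator norms in [Brandão and Harrow, 2015]. Here we draw the net at random, using the Gaussian shift argument behind the dual Sudakov inequality [Ledoux and Talagrand, 1991, §3.3].

---

**Algorithm 1:** Randomly weighted TNN for Problem (1)

**Input:** $\mathfrak X,\mathbf y,\tau$, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$.

1. Set $\eta=\frac{(1-\alpha)\varepsilon}{4\alpha}$, $w=2\sqrt{2m}+\sqrt{2\log(2d_3)}$ and $J=\lceil6e^{w^2/(2\eta^2)}\rceil$.
2. For $j=1,\dots,J$:
   - Draw $\mathcal G\in\mathbb R^{m\times m\times d_3}$ with i.i.d. $\mathcal N(0,1/d_3)$ entries, and set $\mathcal S=(\eta/w)\mathcal G$.
   - Find a feasible $\mathcal L_j$ minimizing the convex function $\Psi_{\mathcal S}$ within a factor $1+\varepsilon/5$.

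**Output:** the $\mathcal L_j$ with the smallest $F_\alpha$.

---

**Theorem 3** (Approximation scheme). *Let $0<\alpha<1$ and $0<\varepsilon\le1$. For every feasible instance of Problem (1), Algorithm 1 returns a $(1+\varepsilon)$-approximation with probability at least $0.95$. It solves*
$$J\le7\exp\Big(\frac{80\alpha^2}{(1-\alpha)^2}\cdot\frac{m+\log(2d_3)}{\varepsilon^2}\Big)$$
*convex programs.*

*Proof.* The bound on $J$ follows from $w^2\le10(m+\log(2d_3))$.

Equip tensors with the Euclidean norm $|\mathcal S|=\|\overline{\mathbf S}\|_{\rm F}$, for which $\mathcal G$ is standard Gaussian. Each Fourier slice of $\mathcal G$ is a real or complex Gaussian matrix with unit-variance entries. Its spectral norm has mean at most $2\sqrt{2m}$ and is $1$-Lipschitz. By Gaussian concentration and a union bound, the symmetric set $\mathbb K=\{\mathcal G:\|\overline{\mathbf G}\|\le w\}$ has probability at least $1/2$. For any $\mathcal H$, symmetry gives
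$$\Pr(\mathcal G\in\mathbb K+\mathcal H)=e^{-|\mathcal H|^2/2}\,\mathbb E\big[\mathbf 1_{\mathbb K}(\mathcal G)\cosh\langle\mathcal H,\mathcal G\rangle\big]\ge\tfrac12e^{-|\mathcal H|^2/2},$$
where the inner product is that of $|\cdot|$.

Let $\mathcal S_0$ attain the minimum in Lemma 4 for $\hat{\mathcal L}$, and take $\mathcal H=(w/\eta)\mathcal S_0$. Each draw satisfies $\|\overline{\mathbf S}-\overline{\mathbf S}_0\|\le\eta$ with probability at least $\frac12e^{-w^2/(2\eta^2)}$. So some draw $j$ does, with probability at least $1-e^{-3}>0.95$.

For this draw and every $\mathcal L$,
$$|\Psi_{\mathcal S}(\mathcal L)-\Psi_{\mathcal S_0}(\mathcal L)|\le\alpha\eta\|\mathcal L\|_\circledast\le\tfrac\varepsilon4F_\alpha(\mathcal L).$$
Since $\Psi_{\mathcal S_0}\ge F_\alpha$, with equality at $\hat{\mathcal L}$,
$$(1-\tfrac\varepsilon4)F_\alpha(\mathcal L_j)\le\Psi_{\mathcal S}(\mathcal L_j)\le(1+\tfrac\varepsilon5)\Psi_{\mathcal S}(\hat{\mathcal L})\le(1+\tfrac\varepsilon5)(1+\tfrac\varepsilon4)\mathrm{OPT}.$$
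For $\varepsilon\le1$, this implies $F_\alpha(\mathcal L_j)\le(1+\varepsilon)\mathrm{OPT}$. ∎

For a successful draw, $\Psi_{\mathcal S}$ is a norm within constant factors of TNN. With the weights rounded to polynomially many bits, the ellipsoid method solves this program in polynomial time, and other draws can be stopped at the same time limit. For fixed $\alpha$ and $\varepsilon$, the algorithm is therefore polynomial whenever $m$ is at most logarithmic in the input size, however large the other two dimensions are.

### 5.3 Optimality of the Running Time

**Theorem 4** (The exponent is optimal). *Assume Gap-ETH. There is $c_0>0$ such that, for all $\alpha\in(0,1)$ and $C>0$ and every sufficiently small fixed $\varepsilon>0$, no randomized $(1+\varepsilon)$-approximation for Problem (1) runs in time*
$$\exp\big(c_0\alpha^2(m+\log d_3)/\varepsilon^2\big)\cdot(\text{input size})^C .$$
*This holds on each of two families separately: (a) $d_3=O(\varepsilon^{-2})$; (b) $d_1=d_2=1$.*

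*Proof.* Put $\beta=\alpha/\sqrt2$ and $k=\lfloor(\beta\gamma/(40\varepsilon))^2\rfloor$. Split the $n$ clauses into $k$ equal parts, and each part into $h$ equal groups. Take $h=n/k$ for (a), and $h=1$ for (b).

**A block-diagonal instance.** Let $A_u$ be the set of assignments to the variables of group $u$ that satisfy its clauses. Introduce $\mathbf p_u\in\mathbb R^{A_u}$ with $\sum_ap_u(a)=1$. For every variable $x$, require that
$$\mu_x=\sum_{a:\,a(x)=\text{true}}p_u(a)$$
be the same in all groups containing $x$.

Let $\mathbf Y_i$ have diagonal blocks $\operatorname{diag}(\mathbf p_u)/h$ for the groups of part $i$, with free entries outside these blocks. Let $\mathbf Y=\mathbf Y_1\oplus\dots\oplus\mathbf Y_k$.

If the formula is satisfiable, take each $\mathbf Y_i=\mathbf z_i\mathbf z_i^\top/h$, where $\mathbf z_i$ indicates the restrictions of a satisfying assignment. Then $f_\beta(\mathbf Y)=k-\beta\sqrt k$.

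Suppose instead that it is $\gamma$-far, and set $x$ true exactly when $\mu_x\ge1/2$. Let $\gamma_i$ be the fraction of groups in part $i$ containing a violated clause, so that $\sum_i\gamma_i\ge\gamma k$.

In such a group $u$, each $a\in A_u$ disagrees with our assignment at some variable $x$. The elements of $A_u$ that agree with it at $x$ exclude $a$ and have total signed mass at least $1/2$. Thus $t_1(\mathbf p_u)\ge1/2$.

Let $e_i=\|\mathbf Y_i\|_*-1$, which is nonnegative because $\operatorname{tr}\mathbf Y_i=1$. Lemma 1 gives $t_1(\mathbf Y_i)\ge\gamma_i/2$, and then $\|\mathbf Y_i\|_{\rm F}\le1-\gamma_i/4+e_i$. Consequently,
$$\|\mathbf Y\|_{\rm F}\le\sqrt{k(1-\gamma/4)}+\sum_ie_i,\qquad f_\beta(\mathbf Y)\ge k-\beta\sqrt k+\beta\gamma\sqrt k/8 .$$
The two cases differ by a factor of at least $1+\beta\gamma/(8\sqrt k)\ge1+5\varepsilon$.

**Placing the blocks at distinct frequencies.** After padding with zeros, view $\mathbf Y$ as a direct sum of $K$ blocks $\mathbf X_j$ of size $m\times m$. In (a), $K=k$ and $m=8n/k$. In (b), $\mathbf Y$ is diagonal, so we take $K=k8^{n/k}$ and $m=1$.

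Put $d_3=2K+1$ and define a tensor by
$$\Phi(\mathbf Y)^{(t)}=\sum_{j=1}^K\mathbf X_j\cos\frac{2\pi j(t-1)}{d_3}.$$
Its Fourier slices are $\mathbf 0$ and two copies of each $d_3\mathbf X_j/2$. Hence $F_\alpha(\Phi(\mathbf Y))=f_\beta(\mathbf Y)$.

To obtain rational inputs, approximate the cosines within $\varepsilon/(7d_3)$, and call the resulting map $\Phi'$. Then $\|\Phi'(\mathbf Y)-\Phi(\mathbf Y)\|_\circledast\le\varepsilon\|\mathbf Y\|_*/7$. Since $2/(1-\beta)<7$, Lemma 1(a) gives
$$|F_\alpha(\Phi'(\mathbf Y))-f_\beta(\mathbf Y)|\le\varepsilon f_\beta(\mathbf Y).$$
The image under $\Phi'$ of the admissible matrices is a rational affine set. Gaussian elimination gives its equations, which we take as the measurements.

For $\varepsilon<1/3$, we have $(1+5\varepsilon)(1-\varepsilon)>(1+\varepsilon)^2$. So a $(1+\varepsilon)$-approximation distinguishes the two cases.

**Running time.** In both families, $m+\log d_3=O(n/k+\log k)$ and $\alpha^2/\varepsilon^2=O(k/\gamma^2)$. The reduction takes time $2^{O(n/k)}\operatorname{poly}(n)$. The assumed algorithm would therefore decide the gap problem in time
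$$2^{O(c_0n/\gamma^2+(C+1)n/k)}\operatorname{poly}(n).$$
For small $c_0$ and large $k$, this contradicts Gap-ETH. ∎

**Remark 3.** *For $\alpha=1$, no finite factor is achievable in polynomial time for general designs unless P = NP. Take $k=1$ and $h=n$ above, and apply Lemma 2 directly to $\mathbf Y_1$. Satisfiable formulas give $\mathrm{OPT}=0$, while $\gamma$-far formulas give $\mathrm{OPT}\ge\gamma/4$.*

## 6 Conclusion

For fixed $0<\alpha<1$, the convex TNN estimator has the best constant worst-case factor for minimizing its own $l_1-\alpha l_2$ variant in polynomial time, unless P = NP. Under Gap-ETH, improving this factor costs time exponential in the shorter side of the frontal slices. At that cost, randomly weighted TNN programs reach any fixed accuracy, with an exponent of optimal order. For completion, our sharp lower bound is a reduction from Unique Games. The lower bounds do not cover random designs.

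## References

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[Arriaga and Vempala, 2006] R. I. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63(2), 2006.

[Bansal and Khot, 2009] N. Bansal and S. Khot. Optimal long code test with one free bit. In *FOCS*, 2009.

[Brandão and Harrow, 2015] F. G. S. L. Brandão and A. W. Harrow. Estimating operator norms using covering nets. *arXiv:1509.05065*, 2015.

[Chawin and Haviv, 2025] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. *arXiv:2506.18440*, 2025.

[Dinur, 2016] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, TR16-128, 2016.

[Gillis and Glineur, 2011] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4), 2011.

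[Hardt *et al.*, 2014] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[Hoory *et al.*, 2006] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

[Khot *et al.*, 2023] S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1), 2023.

[Kilmer *et al.*, 2013] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover. Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging. *SIAM Journal on Matrix Analysis and Applications*, 34(1), 2013.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Lou and Yan, 2018] Y. Lou and M. Yan. Fast L1–L2 minimization via a proximal operator. *Journal of Scientific Computing*, 74(2), 2018.

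[Manurangsi and Raghavendra, 2017] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[OpenAI, 2026] OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, 2026.

[Ouyang and Yates, 2024] Y. Ouyang and K. Yates. On the hardness of the $L_1-L_2$ regularization problem. *arXiv:2411.03216*, 2024.

[Wang *et al.*, 2020] A. Wang, G. Zhou, Z. Jin, and Q. Zhao. An L1-L2 variant of tubal nuclear norm for guaranteed tensor recovery. 2020.
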